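\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\lcp}{\operatorname{lcp}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{Privacy Limits of Range Average Queries\\ over Randomly Placed Records}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many databases publish averages over spatial ranges and refuse any range that holds fewer than $k$ records. Differences of permitted answers defeat this rule. We ask what fraction of all axis-parallel ranges can be answered exactly if the answers, taken together, must not determine any nonzero linear combination of fewer than $k$ records. Suppose that $n$ records have public, independent, uniformly random positions in a square. For every fixed $k\ge3$ we prove that, with high probability, the largest such fraction is
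\[
\exp\bigl(-(\log n)^{1-1/\lceil\log_2k\rceil+o(1)}\bigr).
\]
For $k=3,4$ the formula holds in every fixed dimension $d\ge2$. For $d\ge3$ and $k\ge5$ we prove upper and lower bounds of the same form, with different exponents. If only single records, or only the averages of groups of fewer than $k$ records, must stay hidden, the largest fraction is $(\log n)^{-(d-1)+o(1)}$ for random positions in every fixed dimension $d\ge2$. This is a Littlewood--Offord theorem for boxes.
\end{abstract}

\section{Introduction}
Location data is often released through aggregate queries, such as the average speed of the vehicles in a rectangle. A common safeguard is query-set-size control, which refuses a query that involves fewer than $k$ records. The safeguard examines each query alone, and an attacker can combine several answers to get around it \cite{tracker}. Nussbaum and Segal \cite{ns} give such attacks on range averages over vehicles placed in one, two and three dimensions. Their attacker recovers the value of one vehicle, or the average of fewer than $k$ vehicles. They close by asking for an upper limit on the number of queries that should be allowed.

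We study the extremal form of this question. The database may choose which ranges it answers, and the limit $k$ must hold for everything that can be deduced from the answers. The largest fraction of queries that can be allowed is known as the \emph{usability} of the database. It bounds from above every method that protects the data by allowing a set of ranges chosen independently of the private values.

The problem goes back to the auditing method of Chin and \"Ozsoyo\u{g}lu \cite{co}. When all subsets can be queried and single records are protected, Miller, Roberts and Simpson \cite{mrs} showed that the usability is $\Theta(n^{-1/2})$. Griggs \cite{griggs} developed the connection with the Littlewood--Offord problem, and he and Ahlswede and Aydinian \cite{aa} treated the protection of groups. The known results for ranges are much more favorable. On a line a constant fraction can be answered for each fixed $k$, by allowing an endpoint only after every $k$th record. Brankovi\'c, Miller and \v{S}ir\'a\v{n} \cite{bms} study this case in detail. Horak, Brankovic and Miller \cite{hbm} show that single records can be protected with constant usability in any dimension, provided every cell of a grid is occupied. Wang et al.\ \cite{wang} give a related control based on parity. Vehicles, however, do not fill a grid. We know of no earlier determination of the usability for scattered records in two or more dimensions.

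We show that for uniformly random positions the usability is no longer constant, and we find the rate at which it decays. All our results are for fixed $d$ and $k$, with positions known to the attacker. In the plane, hiding every linear combination of fewer than $k\ge3$ records gives usability
\[
\exp\bigl(-(\log n)^{\beta+o(1)}\bigr),\qquad
\beta=\tfrac12\ \ (k=3,4),\quad \tfrac23\ \ (5\le k\le8),\quad \tfrac34\ \ (9\le k\le16),\ \ldots
\]
Thus a fraction $n^{-o(1)}$ of the ranges can be answered. By comparison, allowing only the rectangles of a coarse grid with $k$ records per cell leaves $O(n^2)$ of the roughly $n^4$ distinct queries. In higher dimensions the usability is still $n^{-o(1)}$, and we determine $\beta$ for $k\le4$. For the two attack goals of \cite{ns}, single values and averages of small groups, the usability is $(\log n)^{-(d-1)+o(1)}$ for every $d\ge2$.

The last result is related to the discrepancy of boxes. Matou\v{s}ek, Nikolov and Talwar \cite{mnt} proved a lower bound of order $(\log n)^{d-1}$, also in a mean-square sense. Lei \cite{lei} and Wengiel \cite{wengiel}, following Wei's planar result, recently found the exact order $(\log n)^{d-1/2}$ of the worst-case discrepancy. These results say that some boxes have a large sum under any weights $\pm1$. We need to show that very few boxes have sum zero under any nonzero real weights, which does not follow from such bounds.

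In Section~\ref{sec:groups} we define the model and treat $k\ge3$, giving first the attack and then the safe policy. In Section~\ref{sec:single} we treat single records and group averages. We conclude in Section~\ref{sec:conc}.

\section{Range Averages with $k$-Limited Disclosure}\label{sec:groups}

\subsection{Dataset and Query Models}
\subsubsection{Dataset Model}
The dataset has $n$ records at public positions $P\subset[0,1)^d$. Each record holds a private real value on which there is no prior restriction. A \emph{random placement} consists of $n$ independent uniform points. The parameters $d\ge2$ and $k\ge2$ are fixed, and $n$ is large. The positive constants $c,C$ depend only on $d,k$ and may change from line to line. We put
\[
m=\lceil\log_2k\rceil,\qquad \lambda=\log\log n .
\]
An event holds with high probability (w.h.p.) if its probability tends to $1$. A $b$-adic interval of generation $j$ has the form $[ab^{-j},(a+1)b^{-j})$ with $a$ an integer, and a $b$-adic box is a product of such intervals. Notation introduced inside a proof is local to it.

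\subsubsection{Query Model}
A range is given by two opposite corners $u,v\in[0,1)^d$. Up to sign, its indicator is
\[
\varphi_{u,v}(p)=\prod_{i=1}^d\bigl(\one[p_i\le v_i]-\one[p_i\le u_i]\bigr).
\]
The query $F_{avg}$ returns the exact average of the values in the range. Since positions are public, this is equivalent to returning their sum.

A \emph{policy} is a measurable set $\F$ of allowed pairs $(u,v)$. Its Lebesgue measure $|\F|$ is the fraction of ranges that it answers. Its \emph{span} is the subspace of $\mathbb R^P$ spanned by the allowed vectors $\varphi_{u,v}$. The answers determine a linear combination of the values exactly when its coefficient vector lies in the span.
\begin{itemize}
\item $\F$ is \emph{$k$-safe} if every nonzero vector in its span has at least $k$ nonzero entries. Equivalently, an attacker who already knows $k-2$ values cannot deduce another one. The largest measure of a $k$-safe policy is $U_k(P)$.
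\item $\F$ is \emph{weakly $k$-safe} if it determines the average of no nonempty set of fewer than $k$ records. The largest measure of such a policy is $W_k(P)$.
\end{itemize}
Note that $U_k\le W_k\le W_2=U_2$.

\subsection{Analysis of $F_{avg}$}
Define $f_j=0$ for $j\le0$, and $f_j=1+f_{j-1}+\dots+f_{j-d+1}$ for $j\ge1$. For $d=2$ we have $f_j=j$, and for every $d$ we have $f_2=2$.

\begin{theorem}\label{thm:groups}
Fix $d\ge2$ and $k\ge3$. For a random placement $P$, w.h.p.
\[
\exp\bigl(-\lambda^C(\log n)^{1-1/f_m}\bigr)\ \le\ U_k(P)\ \le\ \exp\bigl(-c(\log n)^{1-1/m}\bigr).
\]
In particular, $U_k(P)=\exp(-(\log n)^{1-1/m+o(1)})$ if $d=2$ or $k\le4$.
\end{theorem}

\subsubsection{Privacy Attack on Large Policies}
Model: A random placement in the plane.\\
Queries: $F_{avg}$ over the ranges of an arbitrary policy of large measure.\\
Attack: Find a linear combination of $2^{m-1}<k$ values.

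\medskip
The attack starts from a rectangle of allowed corners that surrounds one record and fails to close by a small gap. Each round subtracts two such configurations. This doubles the number of records involved and makes the gap much smaller. After $m-1$ rounds the gap is zero.

Let $L=\lceil\log_2n\rceil$ and $h=\lceil\lambda^2\rceil$. Call a rectangle \emph{nice} if it contains exactly one record, and that record lies strictly inside the middle half of each side. Call $P$ \emph{regular} if every dyadic rectangle of area $2^{h-L}$ has two properties:
\begin{itemize}
\item It contains at most $2^{h+1}$ records.
\item When it is cut into $2^h$ equal vertical strips, at least $2^h/100$ of them are nice.
\end{itemize}
A random placement is regular with probability at least $1-1/n$. Indeed, for a Poisson process of intensity $n$ the strips are independent, and each is nice with probability at least $0.07$. By Chernoff's bound a given rectangle fails with probability $e^{-\Omega(2^h)}$. There are $O(n\log n)$ rectangles, and conditioning on having $n$ points costs a factor $O(\sqrt n)$.

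\begin{lemma}\label{lem:attack}
Fix $m\ge2$. There is $c>0$ such that for large $n$ and every regular planar $P$, the span of any policy of measure at least $\exp(-c(\log n)^{1-1/m})$ contains a vector with exactly $2^{m-1}$ nonzero entries.
\end{lemma}
\begin{proof}
Put $\Lambda=\lfloor L^{1/m}\rfloor$. If the lemma fails, there is a sequence of counterexamples with $n\to\infty$ and $B:=\log(1/|\F|)=o(\Lambda^{m-1})$. We work along this sequence.

Fix $u$ such that $E=\{v:(u,v)\in\F\}$ has area at least $e^{-B}$. Let $F(x,y)=\varphi_{u,(x,y)}\in\mathbb R^P$, and let $\equiv$ denote equality modulo the span of $\F$. Then $F\equiv0$ on $E$, and always
\begin{equation}\label{eq:rect}
F(x',y')-F(x,y')-F(x',y)+F(x,y)=\varphi_{(x,y),(x',y')}.
\end{equation}

Let $(X,Y)$ have the uniform distribution $\mu$ on $E$. Write $I_i(x)$ for the dyadic interval of generation $i$ containing $x$, with $I_\infty(x)=\{x\}$. For a window $i<i'\le\infty$, condition on $(I_i(X),Y)$ and take the relative entropy of the law of $I_{i'}(X)$ with respect to the uniform law inside $I_i(X)$. Denote its average by $\Delta_X(i,i')$, and define $\Delta_Y$ symmetrically. By the chain rule these \emph{deficits} are nonnegative, additive over consecutive windows, and at most $B$.

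For $A\subseteq E$ and $e=(x,y)$, let $\cov(A,e)$ be the fraction of the generation-$i'$ subintervals of $I_i(x)$ that contain some $x'$ with $(x',y)\in A$. For $i'=\infty$ this is a relative length. With $\Delta=\Delta_X(i,i')$ and $0<q<1$,
\begin{align}
\mu\{e\in E:\cov(A,e)\le7/8\}&\le8\bigl(1-\mu(A)+\sqrt\Delta\bigr),\label{eq:e1}\\
\mu\{e\in A:\cov(A,e)\le q\}&\le(\Delta+1)/\log(1/q).\label{eq:e2}
\end{align}
For \eqref{eq:e1}, Pinsker's inequality bounds the mean of $1-\cov(A,e)$ by $1-\mu(A)+\sqrt\Delta$. For \eqref{eq:e2}, a law that gives mass $\alpha$ to a set of uniform measure at most $q$ has relative entropy at least $\alpha\log(1/q)-1$. Both inequalities also hold for windows in $Y$.

Given an integer $i_0\in[L/3,2L/3]$, put $j_0=L-i_0$, $j_m=\infty$, and
\[
i_s=i_{s-1}-\Lambda^s,\qquad j_s=L-i_s+h\qquad(1\le s<m).
\]
For random $i_0$, a window of length $\ell$ that moves with $i_0$ has mean deficit $O(B\ell/L)=o(\ell/\Lambda)$. We can therefore fix $i_0$ so that
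\begin{equation}\label{eq:def}
\Delta_X(i_s-2h,i_s+2)=o(1),\qquad \Delta_Y(j_s,j_{s+1})=o(\Lambda^s),\qquad \Delta_X(i_s,i_{s-1})=o(\Lambda^s).
\end{equation}
The first two bounds are for $0\le s<m$ and the third is for $1\le s<m$. For $s=m-1$ the second follows directly from $B=o(\Lambda^{m-1})$.

Let $T_s(e)=I_{i_s}(x)\times I_{j_s}(y)$. The rectangle $T_0(e)$ is one of $2^h$ vertical strips of a dyadic rectangle of area $2^{h-L}$. For $1\le s<m$, $T_s(e)$ is one of $2^{2h}$ strips of such a rectangle. Regularity, Pinsker's inequality and \eqref{eq:def} give
\begin{equation}\label{eq:cells}
\mu\{T_0\text{ is nice}\}\ge1/100-o(1),\qquad \mu\{T_s\text{ contains a record}\}=o(1)\quad(1\le s<m).
\end{equation}

For $1\le s\le m$, an \emph{$s$-pair} is an ordered pair of points $(x,y),(x',y')$ of $E$ such that:
\begin{itemize}
\item $I_{i_{s-1}}(x)=I_{i_{s-1}}(x')$ and $I_{j_s}(y)=I_{j_s}(y')$.
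\item $F(x',y)\equiv Z$ for a vector $Z$ with exactly $2^{s-1}$ nonzero entries, all at records whose first coordinate lies in $I_{i_{s-1}}(x)$.
\end{itemize}
An $m$-pair has $y=y'$, so $Z\equiv F(x',y')\equiv0$, which contradicts the choice of $\F$. We prove by induction that there are constants $\eta_s>0$ such that, for large $n$, every $E'\subseteq E$ with $\mu(E')\ge1-\eta_s$ contains an $s$-pair.

\paragraph{Correctness for $s=1$.}
Take $\eta_1=10^{-4}$. Let $G$ consist of the $e\in E'$ with $\cov(E',e)>7/8$ for the $Y$-window $(j_0,j_1)$. By \eqref{eq:e1}, $\mu(G)\ge1-9\eta_1-o(1)$. Apply \eqref{eq:e1} again, to $G$ and the $X$-window $(i_0,i_0+2)$. Since $72\eta_1<1/100$, \eqref{eq:cells} gives a nice rectangle $T_0=I\times J$ and points $(x,\tilde y),(x',\tilde y)\in G$ in it, with $x$ in the first quarter of $I$ and $x'$ in the last.

Let $p$ be the record in $T_0$. Choose the outer quarter of $J$ on the opposite side of $p$ from $\tilde y$. Over each of $x$ and $x'$, the set $E'$ misses less than $1/8$ of the generation-$j_1$ subintervals of $J$. So one such subinterval in the chosen quarter contains $y,y'$ with $(x,y),(x',y')\in E'$. The rectangle with corners $(x,\tilde y)$ and $(x',y)$ contains $p$ and no other record, and three of its corners lie in $E$. By \eqref{eq:rect}, $F(x',y)\equiv\pm\one_{\{p\}}$.

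\paragraph{Proof for $s+1$, Assuming Correctness for $s<m$.}
Let $\eta_{s+1}=\eta_s/4$ and $\mu(E')\ge1-\eta_{s+1}$. Write $\ell=\Lambda^s$. Let $E_1$ consist of the $e\in E'$ for which $T_s(e)$ is empty and $\cov(E',e)>2^{-\ell/4}$ for the $Y$-window $(j_s,j_{s+1})$. By \eqref{eq:e2}--\eqref{eq:cells}, $\mu(E_1)\ge1-\eta_s/2$. Let $E_2$ be the set of first members of $s$-pairs in $E_1$. The set $E_1\setminus E_2$ contains no $s$-pair, so $\mu(E_2)\ge\eta_s/2$.

Apply \eqref{eq:e2} to $E_2$, with the $X$-window $(i_s,i_{s-1})$ and $q=2^{-\ell/2}$. We obtain more than $2^{\ell/2}$ points $(x_a,y)\in E_2$ that share $y$, share an empty rectangle $T_s=I\times J$, and have distinct intervals $I_{i_{s-1}}(x_a)$. Each has a partner $(x_a',y_a')\in E_1\cap T_s$, with $F(x_a',y)\equiv Z_a$. The vectors $Z_a$ have disjoint supports.

Over each $x_a'$, the set $E'$ meets more than a fraction $2^{-\ell/4}$ of the generation-$j_{s+1}$ subintervals of $J$. These fractions add up to more than $1$. Hence there are $a\ne b$ and points $(x_a',z),(x_b',z')\in E'\cap T_s$ with $I_{j_{s+1}}(z)=I_{j_{s+1}}(z')$. As $T_s$ is empty, \eqref{eq:rect} gives
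\[
F(x_b',z)\equiv F(x_b',z)-F(x_a',z)=F(x_b',y)-F(x_a',y)\equiv Z_b-Z_a .
\]
This vector has $2^s$ nonzero entries, all over $I$. We have found an $(s+1)$-pair in $E'$.
\end{proof}

\paragraph{Extension to $d\ge3$.}
The last $d-2$ coordinates of $u,v$ define a box $Z$. Project the records lying over $Z$ to the first two coordinates. Given their number, they form a random planar placement. If $Z$ has volume at least $n^{-1/2}$, then with probability $1-O(n^{-1/2})$ this placement is regular and has at least $\sqrt n/2$ points. The boxes $Z$ of smaller volume have measure $n^{-1/2+o(1)}$. By Markov's inequality, w.h.p.\ Lemma~\ref{lem:attack} applies outside a set of $Z$ of measure $n^{-1/4}$. Every section of a $k$-safe policy is $k$-safe, so integration over $Z$ proves the upper bound of Theorem~\ref{thm:groups}.

\subsubsection{Construction of a Safe Policy}
We take the corners from a Cantor set. Its gaps hold groups of records that no query separates. As in sparse-grid interpolation, these groups remove the coarse part of every query, so that an attack can use only the few records close to a corner. We then impose checksums on those records, in the manner of a product code.

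\paragraph{Corners.}
Let $\Lambda=(\log n)^{1/f_m}$, $b=\lceil\Lambda\rceil$, $\ell=\lceil b\lambda^2\rceil$ and
\[
J=\lfloor\log_b(n/\log^2n)\rfloor-2d .
\]
Since $f_m\ge2$, we have $\ell<J$ and $J\ge(\log n)/\lambda$. W.h.p.\ every $b$-adic box of volume at least $b^{-J-2d}$ contains $k$ or more records, and we assume this. Let $\mathcal C$ be the set of $x\in[0,1)$ whose first $2J$ digits in base $b$ are all nonzero. Then $|\mathcal C^d|\ge\exp(-4dJ/b)$.

Let $\sigma(x)$ be the string of digits of $x$ before its first zero. Let $\lcp(x,y)$ be the number of leading digits common to $x$ and $y$. Define
\[
P_0=\Bigl\{p\in P:J\le\sum_i|\sigma(p_i)|\le J+\ell\Bigr\},\qquad
N(v)=\Bigl\{p\in P:p\le v,\ \sum_i\lcp(p_i,v_i)\ge J\Bigr\},
\]
where $p\le v$ is meant in every coordinate. The \emph{type} of $p$ is $(\sigma(p_1),\dots,\sigma(p_d))$. For $p\in P_0$ and $v\in\mathcal C^d$ we have $\lcp(p_i,v_i)\le|\sigma(p_i)|$, and whether $p\le v$ depends on $p$ only through its type.

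Call $v\in\mathcal C^d$ \emph{good} if $N(v)\subseteq P_0$ and $|N(v)|\le R:=(\log n)^{3d+4}$. The set $N(v)$ is covered by the at most $(J+1)^d$ $b$-adic boxes of volume $b^{-J}$ that contain $v$. Each holds at most $b^{2d+1}\log^2n$ records in expectation. For a uniform point $p$ in one of them, $\sum_i|\sigma(p_i)|-J$ is a sum of $d$ nonnegative geometric variables. It exceeds $\ell$ with probability at most $d(1-1/b)^{\ell/d}\le de^{-\lambda^2/d}$. Each $v$ is therefore good with probability $1-o(1)$, and w.h.p.\ at least half of $\mathcal C^d$ is good. We assume this as well.

\paragraph{Tests.}
The \emph{scales} are $\ell,2\ell,4\ell,\dots,G$, where $G$ is the first of these numbers above $2J$. At scale $g$, the \emph{label} of a string $\sigma$ consists of $q=\lfloor|\sigma|/g\rfloor$ and the prefix of $\sigma$ of length $\max(0,(q-1)g)$. A label determines the labels at all larger scales. At scale $G$ all strings arising from $P_0$ have the same label.

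At most $b^{2g}$ strings share a label at scale $g$. So we can give each type a color $\col_g\in\{1,\dots,b^{2gd}\}$ such that distinct types whose $d$ labels agree at scale $g$ have distinct colors. We also put $\col_0=1$.

A \emph{test} is a tuple $(g_0;g_1,\dots,g_d)$ of scales, where $g_0=0$ is also allowed. It colors the records by $\col_{g_0}$. It divides $P_0$ into \emph{clusters} according to the label of $\sigma(p_i)$ at scale $g_i$, for $1\le i\le d$. The $d$ prefixes of a cluster $K$ define a $b$-adic box $Q_K$. Let $g_{i^*}$ be the largest of $g_1,\dots,g_d$. We note three properties.
\begin{enumerate}
\item $Q_K$ has volume at least $b^{-J}$. This is because the $i$th prefix has length at most $\max(0,|\sigma(p_i)|-\ell)$ for $p\in K$.
\item If $v\in\mathcal C^d$ and $p\in K\cap N(v)$, then $v\in Q_K$. This is because the nonnegative numbers $|\sigma(p_i)|-\lcp(p_i,v_i)$ add up to at most $\ell$.
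\item Each $v$ lies in $Q_K$ for at most $C\prod_{i\ne i^*}(G/g_i)$ clusters, where $i$ runs over $1,\dots,d$. Such a cluster is determined by $(q_1,\dots,q_d)$. Once the other $q_i$ are chosen, the definition of $P_0$ leaves $O(1)$ choices for $q_{i^*}$.
\end{enumerate}
Put $M=\Lambda/\lambda^4$. The \emph{cost} of a test is $(1+g_0)\prod_{i\ne i^*}(G/g_i)$. The test is \emph{cheap} if its cost is at most $2^dG/M$.

\begin{lemma}\label{lem:test}
Let $T$ be a nonempty set of fewer than $2^m$ types of records in $P_0$. Some cheap test has a cluster that meets $T$, and in which the types from $T$ have distinct colors.
\end{lemma}
\begin{proof}
Suppose not. We construct sets $T=T_0\supset T_1\supset\cdots$, each at most half the size of the one before. At step $j$, if $|T_{j-1}|\ge2$, let $h_j$ be the smallest scale at which all types in $T_{j-1}$ have the same $d$ labels. If $|T_{j-1}|=1$, let $h_j=1$. We will show that $h_j>\ell$. Some coordinate then has two different labels at scale $h_j/2$. We split $T_{j-1}$ by the label in that coordinate and let $T_j$ be a smallest nonempty part. The numbers $h_j$ do not increase.

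Consider the following test at step $j$. Take $g_0=h_j$, or $g_0=0$ if $|T_{j-1}|=1$. Let $g_i$ be the smallest scale at which coordinate $i$ was split in an earlier step, or $G$ if it was never split. One cluster meets $T$ exactly in $T_{j-1}$, and the colors on $T_{j-1}$ are distinct. So this test is not cheap. With $h_a=G$ for $a\le0$, its cost is at most $2^dh_j\prod_{a=j-d+1}^{j-1}(G/h_a)$. By induction,
\[
\frac G{h_j}<M\prod_{a=j-d+1}^{j-1}\frac G{h_a}\le M^{f_j}.
\]
If $|T_{j-1}|=1$, then $j\le m$ and $G<M^{f_m}\le(\log n)/\lambda^4$, which is false. Otherwise $j\le m-1$, and $h_j>G/M^{f_m-1}\ge\Lambda\lambda^3>\ell$. The halving thus continues forever, a contradiction.
\end{proof}

\paragraph{The Policy.}
\begin{itemize}
\item For every cheap test and each of its clusters $K$, define the checksum
\[
S_K(v)=\sum_{p\in K\cap N(v)}\bigl(1,\col_{g_0}(p),\dots,\col_{g_0}(p)^{k-1}\bigr).
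\]
\item For each of them, independently choose a uniform target $t_K$ among the integer vectors in $[0,Rb^{2g_0dk}]^k$.
\item Let $E$ be the set of good $v$ such that $S_K(v)=t_K$ whenever $v\in Q_K$.
\item Allow a range if all its $2^d$ corners lie in $E$.
\end{itemize}
Denote this procedure $ALG_k$. The next lemma completes the proof of Theorem~\ref{thm:groups}.

\begin{lemma}
Under the two assumptions on $P$ made above, the policy produced by $ALG_k$ is $k$-safe. For some choice of targets its measure is at least $\exp(-\lambda^C(\log n)/\Lambda)$.
\end{lemma}
\begin{proof}
There are $O(\lambda^{d+1})$ tests, and a target takes $\exp(O(\lambda(1+g_0)))$ values. By property 3, each good $v$ lies in $E$ with probability at least $\exp(-O(\lambda^{d+2}G/M))$. Some choice of targets therefore gives $|E|\ge\exp(-\lambda^C(\log n)/\Lambda)$. Applying the Cauchy--Schwarz inequality once in each coordinate shows that the policy has measure at least $|E|^{2^d}$.

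Every vector in the span is the restriction to $P$ of a finite sum $f(x)=\sum_{v\in E}c_v\one[x\le v]$. Suppose that $f$ is nonzero on at least one record and on fewer than $k$. Write $c(Q)=\sum_{v\in Q}c_v$.

We first show that $c(Q)=0$ for every $b$-adic box $Q$ of volume at least $b^{-J-d}$. Let its sides have generations $j_1,\dots,j_d$, and let $a$ be one of its corners. If some $a_i=1$, then $f(a)=0$. Otherwise each interval $[a_i,a_i+b^{-j_i-1})$ avoids $\mathcal C$, since digit $j_i+1$ is zero on it. So $f$ is constant on the product of these intervals. This product contains at least $k$ records, and again $f(a)=0$. Since $c(Q)$ is the alternating sum of $f$ over the corners of $Q$, it vanishes.

For $p\in P$, the set of $v\ge p$ with $\sum_i\lcp(p_i,v_i)<J$ is a disjoint union of such boxes. (Specify in each coordinate the position and value of the first digit that differs.) Hence
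\[
f(p)=\sum_vc_v\one[p\in N(v)].
\]
In particular, $f$ vanishes on $P\setminus P_0$. On $P_0$ it depends only on the type. Apply Lemma~\ref{lem:test} to the types on which $f\ne0$, and let $K$ be the resulting cluster. By properties 1 and 2,
\[
\sum_{p\in K}f(p)\bigl(1,\col_{g_0}(p),\dots,\col_{g_0}(p)^{k-1}\bigr)=\sum_vc_vS_K(v)=c(Q_K)\,t_K=0 .
\]
Grouped by type, the left side is a nontrivial combination of fewer than $k$ Vandermonde vectors with distinct nodes. This is impossible.
\end{proof}

\section{Protecting Single Records and Group Averages}\label{sec:single}

\begin{theorem}\label{thm:single}
Fix $d\ge2$ and $k\ge2$.
\begin{enumerate}
\item Every placement $P$ satisfies $W_k(P)\ge c(\log n)^{1-d}$.
\item For a random placement, w.h.p.\ every policy that determines the values of exactly $z$ records has measure at most $Cz/n+\lambda^C(\log n)^{1-d}$.
\end{enumerate}
Hence, for a random placement, w.h.p.\ both $U_2(P)$ and $W_k(P)$ are $(\log n)^{1-d+o(1)}$.
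\end{theorem}

For weights $\theta\in\mathbb R^P$, write $\theta[u,v]=\sum_p\theta_p\varphi_{u,v}(p)$. The span of the policy $\{\theta[u,v]=0\}$ is orthogonal to $\theta$. Part 2 thus says that, simultaneously for all nonzero real weights on a random placement, a random box has sum zero with probability at most $\lambda^C(\log n)^{1-d}$.

We use the usual range-tree decomposition. Rank $N$ points in each of $r$ coordinates, and call a product of dyadic intervals of ranks \emph{canonical}. Every point lies in $O(\log^rN)$ canonical sets, and every box is a disjoint union of $O(\log^rN)$ of them.

\subsection{A Weakly Safe Policy}
We follow Nikolov's method \cite{nikolov} of treating one coordinate by prefix sums. Kulkarni, Reis and Rothvoss \cite[Theorem 1]{krr} show that any sequence of vectors of Euclidean norm at most $1$ has random signs for which every signed prefix sum $S$ satisfies $\E\exp(\langle S,y\rangle^2/100)\le2$ for all unit vectors $y$.

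Order the records by their first coordinate. Apply this theorem to their normalized incidence vectors with the canonical sets of the other $d-1$ coordinates. We get random signs $\chi_1$ whose sum over any set $[0,x]\times Z$, with $Z$ a box, has second moment $O(\log^{2d-2}n)$. Repeat on the records with $\chi_1=-1$ to get $\chi_2$, and so on up to $\chi_m$, extending each $\chi_j$ by zero. The weights $w=\sum_j2^{j-1}\chi_j$ take only the values $1$ and $1-2^m$. A nonempty set of total weight zero has at least $2^m\ge k$ records, so the policy $\{w[u,v]=0\}$ is weakly $k$-safe.

Let $G(x,Z)$ be the weight of $[0,x]\times Z$. Take $x$ uniform, and let $Z$ be given by the last $d-1$ coordinates of uniform $u,v$. For some choice of signs, $\Pr(|G|\le A)\ge1/2$ with $A=O(\log^{d-1}n)$. Given $Z$, the integers $G(u_1,Z)$ and $G(v_1,Z)$ are independent and identically distributed. By Cauchy--Schwarz they are equal with probability at least $1/(4(2A+1))$. This proves part 1.

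\subsection{Privacy Attack on Single Records}
Let $\|x\|$ be the distance from $x$ to the nearest integer, and let $e(x)=e^{2\pi ix}$. The \emph{defect} of $\theta$ on a box $Q$ is
\[
D_Q(\theta)=\E\,\|\theta[u,v]\|,\qquad u,v\text{ independent and uniform in }Q .
\]
We omit $Q$ when it is the unit cube. Cutting one side of $Q$ into equal parts gives boxes of mean defect at most $2D_Q$. To see this, write an interval in a part as the difference of two intervals that start at an independent uniform point of the whole side. So for any grid of congruent cells $Q'$ in $Q$,
\begin{equation}\label{eq:loc}
\operatorname{mean}_{Q'}D_{Q'}(\theta)\le2^dD_Q(\theta).
\end{equation}

We first show that a small defect forces many weights to be very close to integers. We then show that even a slight bias of $e(\theta[u,v])$ produces boxes of small defect.

\subsubsection{The Case of Fixed Weights of One Size}
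The spectral estimate and the reflection in the next proof are close to those of Lei \cite[Lemma 3.1 and Section 1.3]{lei}. The additional work is needed to obtain a bound modulo $1$.

\begin{lemma}\label{lem:core}
There are $\kappa,\delta_0,c_0>0$, depending only on $d$, with the following property for large $N$. Fix $N$ weights with $\kappa\le|\theta_p|(\log N)^{d-1}\le2^d\kappa$ and a measurable function $\Phi(u,v)$. For a random placement of the $N$ weights,
\[
\Pr\bigl(\E_{u,v}\|\Phi(u,v)+\theta[u,v]\|\le\delta_0\bigr)\le e^{-c_0N}.
\]
\end{lemma}
\begin{proof}
Put $\sigma=(\log N)^{d-1}$ and $\omega=(u,v)$. Let $\bar p$ be $p$ with $p_1$ replaced by $1-p_1$. The cosine series of $t\mapsto\one[x\le t]$ gives, in $L^2(\omega)$,
\[
K(\omega,p):=\tfrac12\bigl(\varphi_\omega(p)-\varphi_\omega(\bar p)\bigr)=\sum_\nu g_\nu\chi_\nu(\omega)\psi_\nu(p).
\]
Here $\nu$ runs over the positive integer vectors with $\nu_1$ even, and
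\[
g_\nu=\prod_i\frac{\sqrt2}{\pi\nu_i},\qquad
\chi_\nu=\prod_i(\cos\pi\nu_iu_i-\cos\pi\nu_iv_i),\qquad
\psi_\nu=\prod_i\sqrt2\sin\pi\nu_ip_i .
\]
Both systems are orthonormal and uniformly bounded. Number the terms by decreasing $g_\nu$. For $x\ge2$ there are $\Theta(x\log^{d-1}x)$ indices with $\prod_i\nu_i\le x$. It follows that
\begin{equation}\label{eq:g}
g_j=\Theta\Bigl(\frac{\log^{d-1}(2j)}j\Bigr),\qquad \sum_j\log(1+y^2g_j^2)\le Cy\log^{d-1}(2+y)\quad(y>0).
\end{equation}
We choose small constants $\varepsilon,\beta,\kappa,\delta_0$ in this order, and put $r=\lfloor\varepsilon N\rfloor$. Let $s_j$ denote the $j$th largest singular value. We use $s_{i+j-1}(A+B)\le s_i(A)+s_j(B)$ and $s_{i+j-1}(AB)\le s_i(A)s_j(B)$.

\paragraph{Sampling the Points.}
Let $\Psi$ be the $5r\times N$ matrix $(\psi_j(p))$ with $r<j\le6r$. The expected squared Frobenius norm of $\Psi\Psi^T/N-I$ is $O(r^2/N)$. For small $\varepsilon$, the expected number of singular values of $\Psi$ below $\sqrt N/2$ is thus at most $r/2$. Moving one point changes this number by at most $1$. By McDiarmid's inequality, $s_{4r}(\Psi)\ge\sqrt N/2$ except with probability $e^{-r^2/(2N)}$. Fix points with this property.

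\paragraph{Sampling the Ranges.}
Take independent uniform $\omega_1,\dots,\omega_N$, and let $V=(K(\omega_i,p))_{i,p}$. Let $V_1$ be its part from the terms $j>r$, so that $V-V_1$ has rank at most $r$. Let $A=(\chi_j(\omega_i))_{j,i}$ with $r<j\le6r$.

The matrix $AV_1/N$ has mean $\diag(g_j)\Psi$, and $s_{4r}$ of this mean is at least $c\sigma\sqrt N/r$. Each entry has variance at most $(C/N)\sum_{j>r}g_j^2\le C\sigma^2/(rN)$. With probability at least $0.9$, the deviation from the mean therefore has Frobenius norm at most $C\sigma$, and so has $s_{r+1}\le C\sigma/\sqrt r$. These constants do not depend on $\varepsilon$. For small $\varepsilon$ we get $s_{3r}(AV_1/N)\ge\sigma/\sqrt r$. The entries of $A$ are bounded, so $s_{r+1}(A)\le C\sqrt N$. Hence
\[
s_r(V)\ge s_{2r}(V_1)\ge c\sigma\sqrt{N/r}\ge\sigma .
\]

Put $H=V\diag(\theta)$ and $a=\beta^{-3/2}$. We have $\E V^TV=N\sum_jg_j^2\psi_j\psi_j^T$, where $\psi_j\in\mathbb R^N$ now lists the values at the points. The function $\log\det(I+\cdot)$ is concave and subadditive on positive semidefinite matrices. So \eqref{eq:g}, with $y=Ca\kappa N/\sigma$, gives $\E\log\det(I+a^2HH^T)\le Ca\kappa N$. For small $\kappa$, with probability at least $0.8$,
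\begin{equation}\label{eq:H}
s_r(H)\ge\kappa,\qquad \det(I+a^2HH^T)\le e^{2\beta N}.
\end{equation}

\paragraph{Reflecting the Points.}
Keep each $p$ or replace it by $\bar p$, according to an independent uniform sign $w_p$. This preserves the law of a random placement. The vector $(\Phi(\omega_i)+\theta[\omega_i])_i$ becomes $y+Hw$, where $y$ does not depend on $w$. If the event of the lemma holds for $w$, then with probability at least $0.9$ over the ranges,
\begin{equation}\label{eq:near}
|y+Hw-z|^2\le5\delta_0N\quad\text{for some }z\in\mathbb Z^N,
\end{equation}
where $|\cdot|$ is the Euclidean norm. In that case \eqref{eq:H} and \eqref{eq:near} hold together with probability at least $0.7$. It thus suffices to fix ranges satisfying \eqref{eq:H} and to show that \eqref{eq:near} has probability at most $e^{-\beta N}$ over $w$.

Fix $z$, and let $\Pi$ project onto the first $r$ right singular vectors of $H$. For small $\delta_0$, \eqref{eq:near} puts $\Pi w$ at distance less than $\sqrt r/2$ from a fixed vector. For a projection of rank $r$ this has probability at most $2e^{-cr}$, with $c$ absolute \cite[Corollary 2.4]{rv}. We choose $\beta$ so that this is at most $e^{-8\beta N}$.

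It remains to count the possible $z$. Let $\Sigma=\beta^2(I+a^2HH^T)$ and $q(x)=x^T\Sigma^{-1}x$. Always $q(Hw)\le N/(\beta a)^2=\beta N$. For small $\delta_0$, \eqref{eq:near} then implies $q(z-y)\le4\beta N$. Let $d_1,\dots,d_N\ge\beta^2$ be the pivots in the triangular factorization of $\Sigma$. Sum over $z_N,\dots,z_1$ in turn, using $\sum_{j\in\mathbb Z}e^{-(j-x)^2/t}\le1+\sqrt{\pi t}$. This gives
\[
\sum_ze^{-q(z-y)}\le\prod_i(1+\sqrt{\pi d_i})\le(1+2\beta)^N\det(I+a^2HH^T)^{1/2}\le e^{3\beta N}.
\]
So there are at most $e^{7\beta N}$ possible $z$, and a union bound completes the proof.
\end{proof}

\subsubsection{The Case of Arbitrary Weights with Small Defect}
The probability in Lemma~\ref{lem:core} is too large for a union bound over all weights. We reduce it by using grids of many shapes, in the spirit of the digit-by-digit exposure of Chen, Pach, Szegedy and Tardos \cite{cpst}.

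\begin{lemma}\label{lem:rigid}
Let $\zeta=\log\log N$ and $\tau_0=(\zeta^5/\log N)^{d-1}$. With probability $1-O(1/N)$, a random placement of $N$ points has the following property. Whenever $D(\theta)\le\zeta^{-2d-1}$, at least half of the points satisfy $\|\theta_p\|\le2\tau_0$.
\end{lemma}
\begin{proof}
Put $\delta=\zeta^{-2d-1}$, and suppose that some weights violate the property. By the theorem of Beck and Fiala \cite{bf}, if every element lies in at most $T$ sets, any real vector can be rounded up or down to integers so that each set sum changes by at most $T$. Apply this to the canonical sets and round the weights to multiples of $1/q$, where $q=\lceil\log^{2d+1}N\rceil$. Every box sum changes by $O(1/\log N)$. We obtain $\theta$ with $D(\theta)\le2\delta$, and with $\|\theta_p\|>\tau_0$ for more than $N/2$ points. We may take $\theta_p\in(-1/2,1/2]$. Indexing weights by the labels $1,\dots,N$ of the points, there are $q^N$ choices for $\theta$.

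Cut the first side of the cube into $100N$ equal parts. Call a point \emph{isolated} if it is alone in its slab and its $d$ coordinates relative to the slab lie in $[\frac1{100d},1-\frac1{100d}]$. By McDiarmid's inequality, at least $0.9N$ points are isolated, except with probability $e^{-cN}$. The slab of an isolated point $p$ has defect at least $c\|\theta_p\|$. By \eqref{eq:loc}, at most $N/10+O(N/\zeta)\le N/4$ points have $\|\theta_p\|>\zeta^{-2d}$. So for one of at most $2d\zeta$ powers of two $\tau\in[\tau_0/2,\zeta^{-2d}]$, the set
\[
S=\{p:\tau<|\theta_p|\le2\tau\}
\]
has size at least $\alpha N$, where $\alpha=1/(8d\zeta)$. We now fix such $\theta$ and $\tau$, and bound the probability of $D(\theta)\le2\delta$.

Define $M$ by $\tau(\log M)^{d-1}=2^{d-1}\kappa$. Then $\zeta^2\le\log M\le C(\log N)/\zeta^5$. Put $b=\lceil M^2\rceil$ and $R=\lceil\zeta^4\rceil$, so that $b^{dR}=N^{o(1)}$. Choose an integer $a$ with $G:=ab^{(d-1)(R-1)}\in[2N/M,4N/M]$. For $0\le j<R$, grid $j$ cuts each of the first $d-1$ sides into $b^j$ parts and the last into $ab^{(d-1)(R-1-j)}$ parts. Each grid has $G$ cells. Call it \emph{balanced} if every cell has at most $2N/G$ points. By Chernoff's bound, all grids for all $\tau$ are balanced except with probability $1/N$. This event does not depend on $\theta$.

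Let $\xi_j$ record, for all points, the parts of grid $j$ that contain their first $d-1$ coordinates. Let $\eta_j$ do so for the last coordinate. The same formulas define $\xi_R$ and $\eta_{-1}$. The $\xi_j$ become finer as $j$ grows, the $\eta_j$ become coarser, and the two sequences are independent. Let $A_j$ be the event that some placement with the same $(\xi_{j+1},\eta_{j-1})$ has grid $j$ balanced, with mean cell defect at most $2^{d+1}\delta$. By \eqref{eq:loc}, balanced grids and $D(\theta)\le2\delta$ imply all the $A_j$.

On $A_j$, grid $j$ is balanced for the actual placement. The two placements give the same sum on a box in a cell unless one of its $2d$ endpoints shares a finer part with a point of the cell. So the actual mean defect is at most $2^{d+1}\delta+2dM/b\le\delta_0\alpha/8$. Call a cell \emph{rich} if it has at least $\alpha N/(2G)$ points of $S$. A balanced grid has at least $\alpha G/4$ rich cells. On $A_j$, at least $\alpha G/8$ of them have defect at most $\delta_0$.

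Given $(\xi_j,\eta_j)$, the points are independent and uniform in their cells. A rich cell of a balanced grid has between $\sqrt M$ and $M$ points of $S$. After we condition on the points outside $S$, Lemma~\ref{lem:core} applies to it. Therefore
\[
\Pr(A_j\mid\xi_j,\eta_j)\le2^Ge^{-c_0\alpha^2N/16}\le\rho:=e^{-c_0\alpha^2N/32}.
\]
Let $\pi_j=\Pr(A_j\mid\xi_j,\eta_{j-1})$, and read $0/0$ as $0$. By Cauchy--Schwarz,
\[
\Pr\Bigl(\bigcap_jA_j\Bigr)^2\le\E\prod_j\frac{\one_{A_j}}{\pi_j}\cdot\E\prod_j\pi_j\le1\cdot\rho^R .
\]
For the first factor, fix all the $\eta_j$ and integrate out $\xi_R,\xi_{R-1},\dots$ in turn. For the second, fix all the $\xi_j$ and integrate out $\eta_{-1},\eta_0,\dots$ in turn. The probability is thus at most $e^{-c\zeta^2N}$, while there are only $e^{O(\zeta N)}$ choices of $(\theta,\tau)$.
\end{proof}

\subsubsection{The General Case}
Put
\[
R=\lceil\lambda^{4d+6}\rceil,\qquad a=\lfloor n^{1/(2R-1)^{d-1}}\rfloor,\qquad n_r=a^{(2R-1)^{d-r}},\qquad b_r=n_r^2 .
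\]
Then $\log a\ge(\log n)/\lambda^C$ and $n/2\le n_1\le n$. Let $Q_1$ be the unit cube. For $2\le r\le d$ we obtain a random box $Q_r$ from $Q_{r-1}$ as follows. Choose $j$ uniformly in $\{0,\dots,R-1\}$, cut side $1$ into $b_r^{R-1-j}$ equal parts and side $r$ into $b_r^j$ equal parts, and select a uniform cell. The box $Q_r$ has volume $n_r/n_1$, and it contains any given point with that probability.

\begin{lemma}\label{lem:amp}
For large $n$, every placement of $n$ points with irrational coordinates and every $\theta$ satisfy
\[
|\E_{u,v}\,e(\theta[u,v])|\le C\Pr\bigl(D_{Q_d}(\theta)\le\lambda^{-2d-1}\bigr)+(\log n)^{-d}.
\]
\end{lemma}
\begin{proof}
Put $\delta=\lambda^{-2d-2}$ and $\varepsilon=a^{-1/2}$. Call a quantity negligible if it is $o((\log n)^{-d})$. Call $Q_r$ \emph{crowded} if it has more than $n_r^{3/2}$ points. This has probability at most $2\varepsilon$, which is negligible. If an uncrowded $Q_r$ is cut into $b_r$ slices along one coordinate, at most a fraction $\varepsilon$ of them contain a point.

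Take uniform $u,v$, independent of the boxes. Let $D_r$ be the mean of $\|\theta[u,v]\|$ when the first $r$ coordinates of $u$ and $v$ are resampled uniformly in the sides of $Q_r$. It depends on $Q_r$ and on the remaining coordinates, and $D_d=D_{Q_d}(\theta)$. We show that, up to negligible terms,
\begin{align}
|\E\,e(\theta[u,v])|&\le2\Pr(D_2\le\delta),\label{eq:a1}\\
\Pr(D_r\le\delta')&\le4\Pr(D_{r+1}\le10\delta')\qquad(2\le r<d,\ \delta'\ge\delta).\label{eq:a2}
\end{align}
Since $10^{d-2}\delta\le\lambda^{-2d-1}$, these imply the lemma.

\paragraph{The First Two Coordinates.}
We use a butterfly factorization, as in the fast Fourier transform. Fix $u$ and $v_3,\dots,v_d$. This leaves a planar weighted set, whose weights we still call $\theta$. With $(v_1,v_2)=(x,y)$,
\[
e(\theta[u,v])=f(x)\,g(y)\,e\bigl(\theta([0,x]\times[0,y])\bigr),\qquad |f|=|g|=1 .
\]
Let $b=b_2$, and let $x_i,y_i$ be the truncations of $x,y$ to $i$ digits in base $b$. Then
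\[
e\bigl(\theta([0,x]\times[0,y])\bigr)=\prod_{i=1}^Re\bigl(\theta((x_{i-1},x_i]\times[0,y_{R-i+1}])\bigr),
\]
unless one of the $R+1$ $b$-adic rectangles of area $b^{-R}$ around $(x,y)$ contains a point. The exception has probability at most $(R+1)nb^{-R}\le2(R+1)/a$, which is negligible.

Let $Q$ be the $b$-adic rectangle of generations $(i-1,R-i)$ around $(x,y)$. For uniform $i,x,y$ it is distributed as the first two sides of $Q_2$. Factor $i$ is an entry of a $b\times b$ matrix $M_Q$, indexed by digit $i$ of $x$ and digit $R-i+1$ of $y$. For arbitrary matrices in these positions,
\begin{equation}\label{eq:butterfly}
\Bigl|\E\,f(x)g(y)\prod_{i=1}^R(\text{factor }i)\Bigr|\le\bigl(\max_Q\|M_Q\|_{\rm op}/b\bigr)^R .
\end{equation}
Indeed, start from $\E(f\mid x_R)$. For $i=R,\dots,1$, multiply by factor $i$ and average over digit $i$ of $x$. This step maps a function of $(x_i,y_{R-i})$ to a function of $(x_{i-1},y_{R-i+1})$. It is block diagonal, with a block of norm $\|M_Q\|_{\rm op}/b$ for each $Q$.

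Always $\|M_Q\|_{\rm op}\le b$. Call $Q$ \emph{active} if it is uncrowded and has $D_2>\delta$. We have
\[
(\|M_Q\|_{\rm op}/b)^4\le b^{-4}\operatorname{tr}\bigl((M_QM_Q^*)^2\bigr)=\E\cos(2\pi\theta[u',v']),
\]
where $u',v'$ are uniform points of $Q$ rounded down to its $b\times b$ grid. Rounding changes the sum only if one of four slices contains a point. For active $Q$ this gives $\E\|\theta[u',v']\|\ge\delta-2\varepsilon\ge\delta/2$. As $\cos2\pi t\le1-8\|t\|^2$, we get $\|M_Q\|_{\rm op}/b\le\rho:=e^{-\delta^2/2}$.

Multiply every active matrix by a complex variable $z$. The expectation in \eqref{eq:butterfly} becomes a polynomial of modulus at most $1$ on $|z|=1/\rho$. By Cauchy's estimate, its coefficient of $z^s$ has modulus at most $\rho^s$. So the points $(x,y)$ with at least $R/2$ active rectangles contribute at most $(R+1)\rho^{R/2}$, which is negligible. The other points have measure at most twice the probability that $Q$ is not active. Averaging over the fixed coordinates proves \eqref{eq:a1}.

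\paragraph{Each Further Coordinate.}
Fix $Q_r$, $u_{r+1}$, and the coordinates of $u,v$ after $r+1$. Let $A$ be the set of $v_{r+1}$ for which $D_r\le\delta'$. As a function of $(u_{r+1},v_{r+1})$, $D_r$ is a pseudometric, so it is at most $2\delta'$ on $A\times A$.

Let $b=b_{r+1}$. Call a $b$-adic interval \emph{full} if $A$ misses at most a fraction $\delta$ of its $b$ children. Consider the points of $A$ for which at least half of the intervals of generations $0,\dots,R-1$ around them are not full. A walk from $[0,1)$ that always moves to a uniform child meeting $A$ reaches the generation-$R$ interval of such a point with probability at least $b^{-R}(1-\delta)^{-R/2}$. These points thus have measure at most $(1-\delta)^{R/2}$, which is negligible. Up to this term, $|A|$ is at most twice the probability that side $r+1$ of $Q_{r+1}$ is full.

Fix a full side. The box $Q_{r+1}$ still ranges over equal parts of side $1$. In the definition of $D_{r+1}$, move each of the two endpoints in coordinate $r+1$ to a fixed point of $A$ in the same child. Count zero if either child misses $A$, and call the resulting mean $D'$. For an uncrowded box, $D_{r+1}\le D'+\delta+\varepsilon$. By the one-side case of \eqref{eq:loc}, the mean of $D'$ over the parts is at most $4\delta'$. At least half of the parts therefore have $D'\le8\delta'$, and each of these is crowded or has $D_{r+1}\le10\delta'$. This proves \eqref{eq:a2}.
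\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}, part 2]
Call a possible value of $Q_d$ \emph{rigid} if it contains $N\ge a/2$ records and, after rescaling, they have the property of Lemma~\ref{lem:rigid}. Each box is rigid with probability $1-O(1/a)$. So w.h.p.\ the placement is such that $Q_d$ is rigid with probability at least $1-a^{-1/2}$. For a rigid box, $\tau_0\le\lambda^C(\log n)^{1-d}$.

Let $Z$ be the set of $z$ records that a policy $\F$ determines. The orthogonal complement of its span is a rational subspace. It contains an integer vector $w$ with $w_p\ne0$ for all $p\notin Z$. With $\xi$ uniform in $[0,1)$, Lemma~\ref{lem:amp} gives
\[
|\F|\le\Pr(w[u,v]=0)=\E_\xi\E_{u,v}\,e(\xi w[u,v])\le C\Pr\bigl(D_{Q_d}(\xi w)\le\lambda^{-2d-1}\bigr)+(\log n)^{-d}.
\]
By Markov's inequality, $Q_d$ contains at least $a/8$ records of $Z$ with probability at most $16z/n$. In any other rigid box, the event on the right forces $\|\xi w_p\|\le2\tau_0$ for at least $N/4$ records outside $Z$. For each such record $\xi w_p$ is uniform modulo $1$, so this has probability at most $16\tau_0$ over $\xi$. Adding the terms proves the theorem.
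\end{proof}

\section{Conclusions}\label{sec:conc}
We have measured the cost of making a query-set-size limit hold against all combinations of exact range averages, for fixed $k$ and $d$ and randomly placed records with public positions. Protecting single values or the averages of small groups leaves a fraction $(\log n)^{-(d-1)+o(1)}$ of the ranges. Protecting all linear combinations of fewer than $k\ge3$ values leaves a fraction $\exp(-(\log n)^{1-1/\lceil\log_2k\rceil+o(1)})$ in the plane, and the same holds in every dimension $d\ge2$ for $k\le4$. These are asymptotic statements about exact disclosure. A safe policy may still permit approximate inferences when the attacker has prior knowledge of the values.

For $d\ge3$ and $k\ge5$ our bounds do not match. The first open case is $d=3$ and $k=5$, where the exponent lies between $2/3$ and $3/4$. It also remains to find the exact powers of $\log\log n$, and to decide whether every placement, random or not, has a $k$-safe policy of measure $n^{-o(1)}$.

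\end{document}
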